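\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\para}[1]{\medskip \noindent \textbf{#1.}}
\newcommand{\df}{:=}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\logwidth}{\mathsf{logwidth}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\kcopy}{\mathsf{copy}}
\newcommand{\kprobe}{\mathsf{probe}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title[A Short Proof of Tight Width Minimisation for Self-Join-Free QCQs]{A Short Proof of Tight Width Minimisation for Self-Join-Free Quantified Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{width} of a formula is the largest number of free variables in any of
its subformulae.
Chen, Mogavero and Thompson recently proved that standard rewriting rules bring
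every \emph{self-join-free quantified conjunctive query} to the least width of
any equivalent first-order sentence, and that this takes polynomial time given
an oracle for minimum-width tree decompositions.
We give a short proof of their theorem.
The lower bound comes from the ordinary parity construction, applied to several
copies of one existential block of the query.
It works at once for all arities and quantifier alternations, with no reduction
to special queries.
Apart from elementary facts, the proof uses only the duality between treewidth
and brambles.
\end{abstract}

\maketitle

\section{Introduction}

\para{Background}
Evaluating a first-order query from its atoms upwards produces one relation for
each subformula.
The largest arity among these relations is the \emph{width} of the query, and it
determines the exponent in the cost of this procedure.
One would therefore like to replace a query $\varphi$ by an equivalent one whose
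width is as small as possible.
This least value is the \emph{logical width} $\logwidth(\varphi)$.
No algorithm performs the replacement for all positive sentences~\cite{BC14}.
For conjunctive queries, on the other hand, Bova and Chen~\cite{BC19} showed that
the logical width exceeds the treewidth of the core by exactly one.

\para{Quantified Conjunctive Queries}
Between these two classes lie the \emph{quantified conjunctive queries}
(\emph{QCQs}), the sentences built from relational atoms with $\land$, $\exists$
and $\forall$.
A QCQ is \emph{self-join-free} if its atoms have pairwise distinct relation
symbols.
Universal quantifiers bring a new source of width.
In
\[
  \varphi_0 \df \exists u \, \forall y \, \exists x \,
  \bigl( R(u,x) \land S(y,x) \bigr),
\]
the atoms form a path, yet the logical width is $3$.
The variables $u$ and $y$ behave as though they were adjacent, although no atom
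contains both.
A lower bound has to exploit such adjacencies without a relation in which to
encode them.

\para{Rewriting}
Chen and Mengel~\cite{CM26} studied a set $\mathbb{A}$ of familiar rules that
regroup connectives and move, rename or delete quantifiers.
They showed how to minimise width within the class $[\varphi]_{\mathbb{A}}$ of
formulae reachable from a positive formula $\varphi$.
Chen, Mogavero and Thompson then proved that, for self-join-free QCQs, nothing is
gained by leaving this class.

\begin{theorem}[Main Result of~\cite{CMT26}]
\label{thm:main}
For every self-join-free QCQ $\varphi$, each minimum-width member $\varphi^+$ of
$[\varphi]_{\mathbb{A}}$ satisfies $\wid(\varphi^+) = \logwidth(\varphi)$.
Such a member, again a self-join-free QCQ, can be computed from $\varphi$ in
polynomial time with an oracle for minimum-width tree decompositions.
\end{theorem}

Their proof, the only earlier one of which we know, first treats a class of
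prenex queries with binary atoms.
There it enlarges the parity structures of~\cite{BC19} by two kinds of elements,
with which each player of the evaluation game can expose an inconsistent move of
the other.
Four reductions, each with its own transfer of structures and of pebble-game
strategies, then lead from general queries to this class.
The outermost existential part of a query is handled separately through the lower
bound of~\cite{BC19}, and the upper bound is taken from~\cite{CM26}.

\para{Contributions}
We prove Theorem~\ref{thm:main} directly, by means of two observations.

The first concerns the quantifiers \emph{above} an existential block $\theta$.
We glue several copies of $\theta$ along its free variables and let the
existential variables choose a copy in which to solve a parity system.
With suitable parities, $\theta$ is identically true in one structure $\cA$, while
$\theta$ together with the universal quantifier in front of it is identically
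false in another structure $\cB$.
The remaining outer quantifiers then play no role, and there are no inconsistent
moves to expose.
For $\varphi_0$, the variables $u$ and $y$ are in effect bits, and $x$ chooses one
of two tests.
In $\cA$ the tests are $u = y$ and $u \neq y$, so one of them succeeds.
In $\cB$ both tests are $u \neq y$, so $y$ defeats them by copying $u$.

The second concerns the quantifiers \emph{below} $\theta$.
After normalisation, the atoms of a universally quantified conjunct of $\theta$
are linked by the existential variables inside that conjunct.
One value can therefore be broadcast to all of these atoms, however deeply they
are nested and whatever their arity.
This replaces the reductions.
Every value in our construction is a partial function, and every atom says that
its arguments agree wherever they are defined.

We also prove the upper bound, which is short because the lower bound certifies
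its optimality.
As a corollary, the theorem extends to self-join-free formulae with free
variables.

\para{On the origin of the ingredients}
The parity construction goes back to Tseitin~\cite{Tse68} and to Cai, F\"urer and
Immerman~\cite{CFI92}.
Its analysis in terms of treewidth is standard~\cite{ABD07,DR07,BC19}, and
Section~\ref{sec:indist} repeats the bramble argument of~\cite{BC19,CMT26}.
G\"obel, Goldberg and Roth~\cite{GGR24} applied the construction to copies of the
existential part of a conjunctive query, in order to study the \emph{number} of
its answers.
Our graph $\Gamma$ and its treewidth bound are versions of their Definition~13
and Lemma~17, and a parity criterion like our Lemma~\ref{lem:block} also
underlies their lower bound.
Letting a universal variable select a constraint to be checked is an idea
from~\cite{CD16,Che17}, which the reductions of~\cite{CMT26} apply one layer at a
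time.
The passage to one sort in Lemma~\ref{lem:sorts} and the idea of
Lemma~\ref{lem:atom} come from~\cite{CMT26}.
The normal form is a variant of those in~\cite{Che17,CM26}, and rewriting along a
tree decomposition is classical~\cite{KV00,DKV02}.
Our contribution is the way the two observations combine these ingredients.
We reprove whatever we need from these works.

\para{Organisation}
Section~\ref{sec:prelims} fixes notation and Section~\ref{sec:rewriting} proves
the upper bound.
Section~\ref{sec:main} derives Theorem~\ref{thm:main} from two lower bounds, one
for atoms and one for existential blocks, and proves the former.
Section~\ref{sec:blocks} proves the latter.

\section{Preliminaries}
\label{sec:prelims}

\para{Graphs}
Graphs are finite and simple.
A \emph{tree decomposition} of a graph $G$ assigns a set of vertices, called a
\emph{bag}, to each node of a tree, so that each edge lies in a bag and the nodes
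whose bags contain a given vertex form a non-empty subtree.
Its width is the largest bag size minus one, and $\tw(G)$ is the least such width.
Every clique lies in some bag, and contracting edges does not increase
treewidth~\cite[Chapter~12]{Die17}.
We use the duality theorem of Seymour and Thomas in the following form.

\begin{theorem}[\cite{ST93}]
\label{thm:bramble}
If $\tw(G) \geq k$, then there is a family $\cM$ of non-empty vertex sets
(a \emph{bramble}) such that $M \cup M'$ induces a connected subgraph for all
$M, M' \in \cM$, and every set of at most $k$ vertices is disjoint from some
member of $\cM$.
\end{theorem}

In a graph $(W,E)$, let $E_w$ be the set of edges at the vertex $w$, and let
$\one_w \colon W \to \Ftwo$ be the indicator function of $w$.
For $t \colon E \to \Ftwo$, put $\partial t(w) \df \sum_{e \in E_w} t(e)$.
If $t$ is the indicator function of the edges of a path from $u$ to $v$, then
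$\partial t = \one_u + \one_v$.

\begin{lemma}
\label{lem:parity}
In a connected graph $(W,E)$, a function $d \colon W \to \Ftwo$ has the form
$\partial t$ if and only if $\sum_{w \in W} d(w) = 0$.
\end{lemma}
\begin{proof}
The sum $\sum_w \partial t(w)$ counts each edge twice.
Conversely, pair up the vertices with $d(w) = 1$, join each pair by a path, and add
the indicator functions of these paths.
\end{proof}

\para{Structures and Logic}
Structures are finite, relational and non-empty.
First-order formulae may use equality.
We write $\free(\chi)$ for the set of free variables of $\chi$, and $\wid(\chi)$
for the maximum of $|\free(\chi')|$ over the subformulae $\chi'$ of $\chi$.
As in~\cite{CMT26}, two formulae are \emph{equivalent} if they have the same free
variables and the same satisfying assignments in every structure, and
$\logwidth(\chi)$ is the least width of a first-order formula equivalent to~$\chi$.

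A \emph{QC formula} is built from relational atoms with $\land$, $\exists$ and
$\forall$; thus a QCQ is a QC formula without free variables.
A formula is \emph{standardised} if no variable is quantified twice and no free
variable is also quantified.
Each bound variable is then either \emph{existential} or \emph{universal}.
An immediate induction gives the following.
\begin{itemize}
\item[$(\ast)$]
If a standardised QC formula is true under an assignment, then for any prescribed
values of its universal variables there are values of its existential variables
that make all its atoms true.
\end{itemize}

\para{Records}
A \emph{record} is a function on a finite set of \emph{keys}.
Records are \emph{compatible} if any two of them agree on their common keys.
Let $\varphi$ be a standardised self-join-free QCQ in which every variable occurs
in an atom.
A \emph{domain system} $D$ gives each variable $z$ of $\varphi$ a finite non-empty
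set $D_z$ of records.
We evaluate subformulae of $\varphi$ \emph{in $D$} by letting each variable $z$
range over $D_z$, and declaring an atom true when the values of its variables are
compatible.
Property $(\ast)$ holds for this semantics too.

A domain system determines an ordinary structure $\cS(D)$, whose elements are the
pairs $(z,a)$ with $a \in D_z$.
If $R(z_1, \dots, z_\ell)$ is the atom of $\varphi$ with symbol $R$, then
$((u_1,a_1), \dots, (u_\ell,a_\ell))$ belongs to $R^{\cS(D)}$ precisely when
\begin{enumerate}
\item $u_j = z_j$ for every $j$ such that $z_j$ is existential, and
\item the records $a_j$ for which $u_j = z_j$ are compatible.
\end{enumerate}
Symbols not occurring in $\varphi$ are interpreted as empty.

\begin{lemma}
\label{lem:sorts}
$\cS(D) \models \varphi$ if and only if $\varphi$ is true in $D$.
\end{lemma}
\begin{proof}
Call $(u,a)$ a \emph{proper} value for $z$ if $u = z$.
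On proper values the two semantics agree for atoms, so it suffices to show that
each quantifier may be restricted to proper values in $\cS(D)$.
In a subformula $\exists x \chi$, an improper value of $x$ falsifies an atom of
$\chi$ whatever the other values are, and so falsifies $\chi$ by $(\ast)$.
In a subformula $\forall y \chi$, changing a proper value of $y$ to an improper one
only removes records from condition~(2).
This preserves the truth of every atom, and hence of $\chi$.
As $D_y \neq \emptyset$, if $\chi$ holds for all proper values of $y$ then it holds
for all values.
\end{proof}

\section{Rewriting}
\label{sec:rewriting}

\subsection{Rules}

For QC formulae, the set $\mathbb{A}$ of~\cite{CM26,CMT26} consists of
associativity and commutativity of $\land$, renaming a bound variable to a fresh
one, and the following rules, where $Q \in \{\exists, \forall\}$.
\begin{center}
\begin{tabular}{@{}lll@{}}
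Reordering & $Qx\,Qy\,\chi \to Qy\,Qx\,\chi$ & \\
Pushdown & $\exists x (\chi_1 \land \chi_2) \to (\exists x \chi_1) \land \chi_2$
  & if $x \notin \free(\chi_2)$ \\
Splitdown & $\forall x (\chi_1 \land \chi_2) \to
  (\forall x \chi_1) \land (\forall x \chi_2)$ & \\
Removal & $Qx\,\chi \to \chi$ & if $x \notin \free(\chi)$
\end{tabular}
\end{center}
The class $[\varphi]_{\mathbb{A}}$ contains the formulae obtained from $\varphi$ by
repeatedly applying these rules to subformulae, in either direction.
The rules preserve equivalence and self-join-freeness.

\subsection{Normal Form}

For a set $X$ of variables, $\exists X$ quantifies its members in some order.

\begin{definition}
\label{def:normal}
\emph{Pieces} are defined inductively.
\begin{enumerate}
\item Every relational atom is a piece.
\item If $\psi$ is a piece and $y \in \free(\psi)$, then $\forall y \psi$ is a
piece.
\item Let $\psi_1, \dots, \psi_n$, with $n \geq 1$, be pieces of the first two
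kinds, and let $X$ be a non-empty set of variables.
Suppose that the bipartite graph joining $x \in X$ to $\psi_j$ when
$x \in \free(\psi_j)$ is connected.
Then $\exists X (\psi_1 \land \dots \land \psi_n)$ is a piece, called a
\emph{block}, with \emph{children} $\psi_1, \dots, \psi_n$.
\end{enumerate}
A formula is \emph{normal} if it is a standardised conjunction of one or more
pieces.
\end{definition}

Let $\theta = \exists X (\psi_1 \land \dots \land \psi_n)$ be a block and let
$F = \free(\theta)$.
The graph $G_\theta$ has vertex set $X \cup F$, and two distinct variables are
adjacent if both lie in $F$ or both are free in a common child.
For a normal formula $\varphi$, let $\mu(\varphi)$ be the largest of the numbers
\[
  |\free(\alpha)| \ \text{ for atoms $\alpha$ of $\varphi$},
  \qquad
  \tw(G_\theta) + 1 \ \text{ for blocks $\theta$ of $\varphi$}.
\]
Here the blocks of $\varphi$ are those formed when building $\varphi$ according to
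Definition~\ref{def:normal}.

\begin{lemma}
\label{lem:shape}
Let $\varphi$ be a normal QCQ and $\theta$ a block of $\varphi$, with $X$ and $F$ as
above.
\begin{enumerate}
\item[(a)] The set $X$ is connected in $G_\theta$, and every vertex of $F$ has a
neighbour in $X$.
\item[(b)] If $F \neq \emptyset$, then $\forall y \theta$ is a subformula of
$\varphi$ for some $y \in F$.
\item[(c)] Any two atoms of a piece $\psi$ are joined by a sequence of atoms of
$\psi$ in which consecutive atoms share a variable that is existentially quantified
within $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the connectedness in Definition~\ref{def:normal}(3).
For (b), a block with free variables is not an outermost conjunct of a sentence,
and no block is a child, so Definition~\ref{def:normal}(2) was applied to it.
Part (c) is an induction on $\psi$: in a block, the atoms within each child are
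joined by hypothesis, and the children are joined through the variables of the
existential prefix.
\end{proof}

\begin{lemma}
\label{lem:normal}
From a QC formula $\varphi$ one can compute a normal member of
$[\varphi]_{\mathbb{A}}$ in polynomial time.
\end{lemma}
\begin{proof}
Standardise $\varphi$, and turn its subformulae into conjunctions of pieces, working
from the atoms upwards.
Only a quantifier applied to a conjunction of pieces needs attention.

Distribute a quantifier $\forall y$ over the pieces, remove its vacuous copies, and
rename the other copies apart.
Remove a quantifier $\exists x$ if it is vacuous.
Otherwise, push it down onto the conjunction of those pieces in which $x$ is free.
For each of these pieces that is a block, pull its existential prefix up next to
$\exists x$; this is allowed because the formula is standardised.
The result is a single block, whose bipartite graph is connected through $x$.

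No atom is ever duplicated.
Each original quantifier is processed once and yields at most one copy per atom.
Hence the size and the running time are polynomial.
\end{proof}

\subsection{Width Minimisation Algorithm}

\begin{lemma}
\label{lem:upper}
From a normal formula $\varphi$ one can compute a member of $[\varphi]_{\mathbb{A}}$
of width at most $\max(\mu(\varphi), |\free(\varphi)|)$, in polynomial time with an
oracle for minimum-width tree decompositions.
\end{lemma}
\begin{proof}
It suffices to rewrite every piece, inductively, to width at most
$\mu \df \mu(\varphi)$.
Atoms and universal quantifiers require nothing.
Consider a block $\theta = \exists X (\psi_1 \land \dots \land \psi_n)$ whose children
have been rewritten.
Take a tree decomposition of $G_\theta$ with bags of size at most $\mu$, rooted at a
bag that contains the clique $F = \free(\theta)$.
Let $N_z$ be the highest node whose bag contains $z$.

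We process the variables $x \in X$ in order of non-increasing depth of $N_x$.
To process $x$, make it innermost in the prefix and push $\exists x$ down onto the
conjunction of those current conjuncts in which $x$ is free, forming one new
conjunct.
We claim that each conjunct always has width at most $\mu$ and has its free
variables in one bag.
This holds initially.
When $x$ is processed, let $z$ be free in a conjunct together with $x$.
Then $N_x$ and $N_z$ are ancestors of a node $N$ whose bag contains both variables.
As $z$ lies in $F$ or is unprocessed, $N_z$ is no deeper than $N_x$.
Thus $N_x$ lies on the path from $N$ to $N_z$, and its bag contains $z$.
So the bag of $N_x$ contains all free variables of the conjuncts being merged, which
maintains the claim.
At the end we have a conjunction of formulae of width at most $\mu$, with
$|F| \leq \mu$ free variables in total.
\end{proof}

\section{Main Results}
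\label{sec:main}

The bound of Lemma~\ref{lem:upper} cannot be improved for self-join-free QCQs.

\begin{theorem}
\label{thm:lower}
Every normal self-join-free QCQ $\varphi$ satisfies
$\logwidth(\varphi) \geq \mu(\varphi)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:lower}]
Compute a normal $\varphi' \in [\varphi]_{\mathbb{A}}$ by Lemma~\ref{lem:normal}, and
from it a formula $\varphi^*$ by Lemma~\ref{lem:upper}.
Any minimum-width $\varphi^+ \in [\varphi]_{\mathbb{A}}$ satisfies
\[
  \logwidth(\varphi) \leq \wid(\varphi^+) \leq \wid(\varphi^*) \leq \mu(\varphi')
  \leq \logwidth(\varphi') = \logwidth(\varphi).
\]
So equality holds throughout, and $\varphi^*$ is the required output.
\end{proof}

Free variables are left as an open issue in~\cite{CMT26}.
In the self-join-free case they cause no difficulty.

\begin{corollary}
\label{cor:free}
Theorem~\ref{thm:main} remains true with self-join-free QC formulae in place of
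self-join-free QCQs.
\end{corollary}
\begin{proof}
Let $\varphi' \in [\varphi]_{\mathbb{A}}$ be normal.
Replace each of its outermost pieces by its universal closure, and rename variables
apart.
This gives a normal self-join-free QCQ that has the same value of $\mu$ and is
equivalent to the universal closure of $\varphi$.
If $\chi$ is equivalent to $\varphi$, then its universal closure is equivalent to this
QCQ and has the same width as $\chi$.
By Theorem~\ref{thm:lower}, $\wid(\chi) \geq \mu(\varphi')$.
Also $\wid(\chi) \geq |\free(\varphi)|$, and Lemma~\ref{lem:upper} attains the larger of
these two bounds.
\end{proof}

We prove Theorem~\ref{thm:lower} according to whether an atom or a block attains
$\mu(\varphi)$.

\subsection{Atoms of Maximum Width}

\begin{lemma}
\label{lem:atom}
If a standardised self-join-free QCQ $\varphi$ has an atom with $m$ distinct
variables, then $\logwidth(\varphi) \geq m$.
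\end{lemma}
\begin{proof}
Assume $m \geq 1$ and let the atom be $R(z_1, \dots, z_\ell)$.
Let the universe of $\cA$ be the set of variables of $\varphi$.
Let $R^{\cA}$ consist of the tuples whose $j$th entry is $z_j$ whenever $z_j$ is
existential, and let all other relations be full.
Obtain $\cB$ by deleting the tuple $(z_1, \dots, z_\ell)$ from $R^{\cA}$.
Giving each existential variable itself as value shows $\cA \models \varphi$.
Giving each universal variable itself as value makes the atom unsatisfiable in $\cB$,
so $\cB \not\models \varphi$ by $(\ast)$.
No atom with fewer than $m$ variables can evaluate to the deleted tuple.
Hence $\cA$ and $\cB$ agree on all formulae of width less than $m$.
\end{proof}

\subsection{Blocks of Maximum Treewidth}

If no atom attains $\mu(\varphi)$, then $\mu(\varphi) = \tw(G_\theta) + 1$ for some
block $\theta$.
Some atom of $\theta$ contains a variable, so $\mu(\varphi) \geq 2$.
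The following result therefore completes the proof of Theorem~\ref{thm:lower}.

\begin{theorem}
\label{thm:block}
Let $\theta$ be a block of a normal self-join-free QCQ $\varphi$, and suppose that
$k \df \tw(G_\theta) \geq 1$.
There are structures $\cA \models \varphi$ and $\cB \not\models \varphi$ that satisfy
the same first-order sentences of width at most $k$.
\end{theorem}

\section{Existential Blocks}
\label{sec:blocks}

This section proves Theorem~\ref{thm:block}.
Fix $\varphi$, $k$ and $\theta = \exists X (\psi_1 \land \dots \land \psi_n)$ as in its
statement, and let $F \df \free(\theta)$, which may be empty.

\subsection{Defining $\cA$ and $\cB$}

Let $I \df \{0\} \cup \binom{F}{2}$, and for each $i \in I$ take a copy
$X_i \df X \times \{i\}$ of $X$.
The graph $\Gamma = (W,E)$ has vertex set $W \df F \cup \bigcup_{i \in I} X_i$.
For all $i \in I$, $x, x' \in X$ and $v \in F$, it has the edge
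\[
  \{(x,i),(x',i)\} \ \text{ if $\{x,x'\}$ is an edge of $G_\theta$},
  \qquad
  \{v,(x,i)\} \ \text{ if $\{v,x\}$ is an edge of $G_\theta$}.
\]
There are no other edges; in particular, \emph{no edge lies within $F$}.

By Lemma~\ref{lem:shape}(a), each $X_i$ is connected and is adjacent to every vertex
of $F$.
So $\Gamma$ is connected (if $F = \emptyset$, there is only one copy).
Contracting each copy $X_{\{u,v\}}$ into one of $u$ and $v$ makes $F$ a clique and
leaves a graph isomorphic to $G_\theta$.
Hence $\tw(\Gamma) \geq k \geq 1$, and every vertex of $\Gamma$ lies on an edge.

For a function $c \colon W \to \Ftwo$ and a vertex $w$, let
\[
  L^c_w \df \Bigl\{ f \colon E_w \to \Ftwo \Bigm| \sum_{e \in E_w} f(e) = c(w) \Bigr\},
\]
which is non-empty.
The keys of our records are the edges of $\Gamma$ and two further symbols, $\kcopy$
and $\kprobe$.

\begin{definition}
\label{def:domains}
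The domain system $D^c$ gives the variables of $\varphi$ the following records, where
$i$ ranges over $I$, $e$ over $E$, and $b$ over $\Ftwo$.
\begin{center}
\begin{tabular}{@{}cll@{}}
Type & Variable & Records \\ \hline
1 & $v \in F$ & $f \in L^c_v$ \\
2 & $x \in X$ & $\{\kcopy \mapsto i\} \cup f$ with $f \in L^c_{(x,i)}$ \\
3 & $y$, where $\forall y \chi$ is a child of $\theta$ & $\{\kprobe \mapsto e\}$ \\
4 & existentially quantified within a child of $\theta$
  & $\{\kcopy \mapsto i,\ \kprobe \mapsto e,\ e \mapsto b\}$ \\
5 & any other variable & the empty record
\end{tabular}
\end{center}
\end{definition}

Fix $x_0 \in X$ and put $s \df (x_0, 0)$.
Let $c_{\cB}$ be the indicator function of $\{x_0\} \times I$, and let
$c_{\cA} \df c_{\cB} + \one_s$.
The two structures are
\[
  \cA \df \cS(D^{c_{\cA}}), \qquad \cB \df \cS(D^{c_{\cB}}),
\]
and we denote their universes by $A$ and $B$.

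\subsection{$\cA$ and $\cB$ disagree on $\varphi$}

In the next two lemmas, formulae are evaluated in $D^c$ for an arbitrary $c$.
We first show that every child behaves like an atom.

\begin{lemma}
\label{lem:child}
A child $\psi$ of $\theta$ is true under an assignment $\sigma$ if and only if the
records $\sigma(z)$, $z \in \free(\psi)$, are compatible.
\end{lemma}
\begin{proof}
For an atom this is the definition, so let $\psi = \forall y \chi$.
The free variables of $\psi$ have type 1 or 2, so their records have keys in
$E \cup \{\kcopy\}$.

Suppose that these records are compatible.
Given a value $\{\kprobe \mapsto e\}$ of $y$, choose $i$ and $b$ so that
$g = \{\kcopy \mapsto i, \kprobe \mapsto e, e \mapsto b\}$ is compatible with them.
Assign $g$ to every existential variable quantified in $\chi$.
The universal variables quantified in $\chi$ can only take the empty record.
All values are now compatible, so every atom is true.
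Hence $\psi$ is true.

Conversely, suppose that $\psi$ is true, and let $e \in E$.
By $(\ast)$, some extension of $\sigma$ that gives $y$ the value
$\{\kprobe \mapsto e\}$ makes all atoms of $\psi$ true.
If there is just one atom, it contains all of $\free(\psi)$ and we are done.
Otherwise, by Lemma~\ref{lem:shape}(c), every atom contains a variable of type 4, and
these variables link all the atoms.
Compatible records of type 4 are equal, so these variables all have one value $g$.
Thus $g$ is compatible with the value of every variable that occurs in an atom of
$\psi$.
Applied to $y$, this gives $g(\kprobe) = e$, so $e$ and $\kcopy$ are keys of $g$.
Hence no two of the records $\sigma(z)$ disagree at $e$ or at $\kcopy$.
As $e$ was arbitrary, they are compatible.
\end{proof}

An assignment $\sigma$ to $F$ puts exactly one bit on each edge of $\Gamma$ with an end
in $F$.
Let $p_i(\sigma)$ be the sum of these bits over the edges between $F$ and $X_i$, and
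let $c(X_i) \df \sum_{w \in X_i} c(w)$.

\begin{lemma}
\label{lem:block}
The block $\theta$ is true under $\sigma$ if and only if $p_i(\sigma) = c(X_i)$ for
some $i \in I$.
\end{lemma}
\begin{proof}
Records of distinct variables of $F$ share no key.
So, by Lemma~\ref{lem:child}, an extension of $\sigma$ to $X$ satisfies all children
exactly when the records are compatible along every edge of $G_\theta$ with an end in
$X$.
As $X$ is connected, this means that all variables of $X$ select the same copy $i$, and
that each edge of $\Gamma$ with an end in $X_i$ receives the same bit from both ends.

For a fixed $i$, such extensions correspond to the labellings $t$ of the edges within
$X_i$ that satisfy $\partial t(w) = c(w) + q(w)$ for all $w \in X_i$, where $q(w)$ is the
sum of the bits that $\sigma$ puts on the edges from $w$ to $F$.
By Lemma~\ref{lem:parity}, such a labelling exists if and only if
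$c(X_i) + p_i(\sigma) = 0$.
\end{proof}

\begin{lemma}
\label{lem:disagree}
$\cA \models \varphi$ and $\cB \not\models \varphi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sorts}, we may work in the two domain systems.
Both $c_{\cA}$ and $c_{\cB}$ vanish on $F$, so the bits of each record of type 1 sum to
zero.
Hence $\sum_{i \in I} p_i(\sigma) = 0$ for every $\sigma$.

Consider $c_{\cA}$, for which $c_{\cA}(X_0) = 0$ and $c_{\cA}(X_i) = 1$ when $i \neq 0$.
By Lemma~\ref{lem:block}, $\theta$ could fail only if $p_0(\sigma) = 1$ and all other
$p_i(\sigma)$ were zero, which is impossible.
So $\theta$ is true under every assignment.
The same holds for each atom outside $\theta$, since its variables have type 1 or 5, and
distinct such variables share no key.
As $\varphi$ is built from $\theta$ and these atoms by conjunction and quantification, it
is true.

Consider $c_{\cB}$, for which $c_{\cB}(X_i) = 1$ for all $i$.
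Now $\theta$ fails whenever all $p_i(\sigma)$ are zero.
If $F = \emptyset$, then $\theta$ is therefore false.
Otherwise, Lemma~\ref{lem:shape}(b) gives a subformula $\forall y \theta$ with $y \in F$.
Fix any values of the variables in $F \setminus \{y\}$, and let $b_i$ be their
contribution to $p_i$; then $\sum_i b_i = 0$.
For each $i$, label one edge from $y$ to $X_i$ with $b_i$, and label all other edges at
$y$ with $0$.
These labels sum to zero, so they form a value of $y$, and this value makes every $p_i$
zero.
Thus $\forall y \theta$ is false under every assignment.
In both cases $\varphi$ has an identically false subformula, and so it is false.
\end{proof}

\subsection{$\cA$ and $\cB$ are indistinguishable in width $k$}
\label{sec:indist}

Give each element $\alpha = (z,a)$ of $A \cup B$ a \emph{location}
$\lambda(\alpha) \in W$, according to the type of $z$.
It is $z$ for type 1, the vertex $(z, a(\kcopy))$ for type 2, a fixed end of the edge
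$a(\kprobe)$ for type 4, and $s$ for types 3 and 5.
Every edge that is a key of $a$ is then incident with $\lambda(\alpha)$.

For $t \colon E \to \Ftwo$, the \emph{shift} $\alpha + t$ is obtained by adding $t(e)$ to
$a(e)$ for each edge $e$ that is a key of $a$.
Shifting by $t$ is its own inverse, and it changes neither the first component nor the
location.
It also leaves unchanged whether two records are compatible.

Fix a bramble $\cM$ of $\Gamma$ as in Theorem~\ref{thm:bramble}.
Call $t$ \emph{safe} for a set $U \subseteq W$ if
\[
  \partial t = \one_s + \one_r
  \quad \text{for a vertex $r$ of some $M \in \cM$ with $M \cap U = \emptyset$.}
\]
In that case $\partial t$ agrees on $U$ with $\one_s = c_{\cA} + c_{\cB}$.
So shifting by $t$ exchanges the elements of $A$ located in $U$ with the elements of $B$
located in $U$.
Indeed, for types 1 and 2 it corrects the sum of the bits, and the domains of the other
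types are independent of $c$ and closed under shifts.

\begin{lemma}
\label{lem:move}
Let $t$ be safe for $U$, where $|U| < k$, and let $w \in W$.
Then some $t_w$ is safe for $U \cup \{w\}$ and agrees with $t$ on all edges incident
with $U$.
\end{lemma}
\begin{proof}
Let $r \in M$ witness that $t$ is safe, and choose $M' \in \cM$ disjoint from
$U \cup \{w\}$.
There is a path within $M \cup M'$ from $r$ to some $r' \in M'$, and it avoids $U$.
Add its indicator function to $t$.
\end{proof}

\begin{lemma}
\label{lem:indist}
Let $\chi$ be a first-order formula of width at most $k$, let
$\sigma \colon \free(\chi) \to A$, and let $t$ be safe for the set $U$ of locations of the
values of $\sigma$.
Then $(\cA, \sigma) \models \chi$ if and only if $(\cB, \sigma + t) \models \chi$, where
$\sigma + t$ shifts every value of $\sigma$ by $t$.
\end{lemma}
\begin{proof}
We use induction on $\chi$.
A common shift preserves equality, first components and compatibility in both
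directions, and these determine the truth of atoms in $\cA$ and $\cB$ by the same rule.
The Boolean connectives are immediate, as $t$ is safe for every subset of $U$.
So are vacuous quantifiers.

Let $\chi = Qx\,\chi'$ with $x \in \free(\chi')$.
Then $|U| < k$, so Lemma~\ref{lem:move} gives a labelling $t_w$ for each $w \in W$, and
$\sigma + t_w = \sigma + t$.
The map $h(\alpha) \df \alpha + t_{\lambda(\alpha)}$ is a bijection from $A$ to $B$, since
it is one at each location.
For every $\alpha \in A$, the induction hypothesis with $t_{\lambda(\alpha)}$ gives
\[
  (\cA, \sigma[x \mapsto \alpha]) \models \chi'
  \iff
  (\cB, (\sigma + t)[x \mapsto h(\alpha)]) \models \chi'.
\]
This proves the claim for both quantifiers.
\end{proof}

Since $\Gamma$ is connected, there is a path from $s$ to a member of $\cM$, and its
indicator function is safe for $\emptyset$.
By Lemma~\ref{lem:indist}, $\cA$ and $\cB$ satisfy the same sentences of width at most
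$k$.
With Lemma~\ref{lem:disagree}, this proves Theorem~\ref{thm:block}, and hence
Theorems~\ref{thm:lower} and~\ref{thm:main}.

\section{Conclusions}

The logical width of a self-join-free QCQ is witnessed by one atom or one block of its
normal form.
For a block, a single parity system on glued copies provides the witness, whatever
quantifiers lie above or below it.

Self-join-freeness was used only to interpret each relation symbol according to its
unique atom, in the definition of $\cS(D)$ and in Lemma~\ref{lem:atom}.
The hypothesis cannot be dropped, even for conjunctive queries~\cite{CMT26}.
Chen, Mogavero and Thompson conjecture that rewriting becomes optimal for all QCQs after
passing to a suitable core.
Our argument does not settle this conjecture.

\end{document}
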